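\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\ecc}{\mathrm{ecc}}
\newcommand{\dep}{\mathrm{dep}}

\title{Swap Games with Local Information beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{swap game}, each vertex of a graph with $n$ vertices and $m$ edges is a player who may replace one incident edge by another, in order to reduce the sum or the maximum of its distances. A \emph{pessimistic} player sees the graph only up to distance $k$, and moves only if it gains in every graph consistent with this view. On trees, $k=4$ already guarantees a constant Price of Anarchy (PoA) (Yoshimura and Yamauchi, 2019). We show that graphs with cycles require a nearly linear radius.

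Let $k\ge4$, $m\ge n$, and $\mu=\min\{n,m-n+1\}$. We prove that the PoA of the sum version is $\mu/2^{\Theta(\sqrt{\log k})}$, up to a constant factor, whenever $m\le n2^{\sqrt{\log k}}$ and $\mu\ge k2^{C\sqrt{\log k}}$, where $C$ is an absolute constant. In the worst case over $m$, the PoA drops from $n^{1-o(1)}$ to $n^{o(1)}$ at radius $k=n/2^{\Theta(\sqrt{\log n})}$. The formula $\mu/2^{\Theta(\sqrt{\log k})}$ holds in the same range for \emph{weakly pessimistic} players, who also accept ties, with either cost function. The lower bound is a recursive construction of thin graphs in which every swap lengthens the distance to some remote vertex. The upper bound shows that the balls of an equilibrium grow superlinearly.
\end{abstract}

\section{Introduction}

Large networks are usually built by their own participants, each of which pursues its own interest and knows only its own surroundings. A basic question about such systems is how far a participant must be able to see before selfish decisions guarantee an efficient network.

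The \emph{network creation game (NCG)} of Fabrikant et al.~\cite{FLMPS03} is the standard model of selfish network formation. Players buy edges at price $\alpha$ and also pay for their distances to the others. Alon et al.~\cite{ADHL13} removed the price from the model. In their \emph{swap game (SG)}, the only move is to exchange one incident edge for another. A player minimizes the sum of its distances in the SUM-SG, and its largest distance in the MAX-SG. The \emph{Price of Anarchy (PoA)} compares the worst equilibrium with the best graph having the same numbers of vertices and edges.

Bil\`o et al.~\cite{BGLP16} introduced into the NCG \emph{pessimistic} players with \emph{$k$-local information}. Such a player knows its ball of radius $k$ and assumes the worst about everything else. Yoshimura and Yamauchi~\cite{YY19} studied these players in swap games and found a phase transition on trees: the PoA is $\Theta(n)$ for $k\le3$ and constant for $k\ge4$. They also introduced \emph{weakly pessimistic} players, who accept any swap that cannot harm them. They defined the PoA for every number $m$ of edges, but their bounds for $k\ge3$ concern $m=n-1$.

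In this paper, we consider graphs with cycles. Graphs of large girth easily give inefficient equilibria when $k$ is small, but this costs a factor exponential in $k$. One might therefore hope that a polylogarithmic radius, or at least a radius $n^{\varepsilon}$, is as good as global information. The latter is true in the max version of the NCG~\cite{BGLP16}. We show that in swap games even the radius $n^{0.99}$ leaves the PoA at $n^{1-o(1)}$, and we determine how slowly the PoA improves with $k$.

\subsection{Our results}

Let $k\ge4$, $m\ge n$, and $\mu=\min\{n,m-n+1\}$. Thus $\mu$ is the number of independent cycles, truncated at $n$. The following statements hold with absolute constants $c,C>0$ for the SUM-SG by pessimistic players, and for both SGs by weakly pessimistic players (Theorem~\ref{t:main}).
\begin{itemize}
\item When $\mu\ge k2^{C\sqrt{\log k}}$ and $m\le n2^{\sqrt{\log k}}$,
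\[
\frac{\mu}{2^{C\sqrt{\log k}}}\ \le\ \PoA(n,m,k)\ \le\ \frac{C\mu}{2^{c\sqrt{\log k}}}.
\]
\item When $\mu<k2^{c\sqrt{\log k}}/C$, the equilibria are exactly those of the game with global information.
\end{itemize}
For the SUM-SG by pessimistic players, the critical radius, which is four on trees, is therefore $n/2^{\Theta(\sqrt{\log n})}$ on general graphs. The worst-case PoA is $n^{1-o(1)}$ below it and $2^{O(\sqrt{\log n})}$ above it (Corollary~\ref{c:threshold}). The remaining game, the MAX-SG by pessimistic players, is simpler. Its PoA is $\Theta(n)$ when $n\le m\le n^2/10$ and $4\le k\le n/5$ (Theorem~\ref{t:maxp}).

For the lower bound we need a long, thin graph in which every swap increases the distance to a vertex at distance at least $k$. We start from a cycle and repeatedly replace each edge by a constant number of parallel paths joined by rungs. The rung lengths vary linearly along the paths, so that certain shortest paths from remote vertices use the rungs as late as possible. One round multiplies the scale by $\Theta(K)$ and costs only a constant factor in width. After $h$ rounds, a final step costs a factor $K^{O(1)}2^{O(h)}$. We take $K=2^h$ and $h\approx\sqrt{\log k}$.

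For the upper bound we show that, in an equilibrium, long shortest paths branch off at most vertices of any long shortest path. It follows that a ball is either wide, or contains twice as many disjoint smaller balls as the ratio of the radii. Iterating this alternative gives a function of the same form.

\subsection{Related works}

With global information, sum-swap equilibria have diameter $2^{O(\sqrt{\log n})}$~\cite{ADHL13}. Alimi et al.~\cite{ABGL26} recently constructed such equilibria of diameter $\Theta(\sqrt{\log n/\log\log n})$. They too make every edge the only first step towards certain targets, but their graphs are close to the Moore bound, whereas ours have nearly linear diameter. The dynamics of swap games are studied in \cite{L11,KL13}. Cord-Landwehr and Lenzner~\cite{CL15} consider stronger local players, who can test the true cost of a move.

The closest earlier bound is that of Bil\`o et al.~\cite{BGLP16}. For the sum version of the NCG by pessimistic players, they obtain $\PoA=\Omega(n/k)$ when $\alpha\le n$ and $k$ is at most a suitable constant times $\alpha^{1/3}$. Their subdivided tori rely on edge ownership. In the SUM-SG both endpoints may swap an edge, and long subdivided edges are unstable (Lemma~\ref{l:core}). We use their observation that a player minimizing the sum never increases its distance to a vertex on the boundary of its view. Our Lemma~\ref{l:core} adapts the tree argument of \cite{YY19}.

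Some of our tools are familiar from other settings. Ball growth is a common method for bounding diameters of equilibria~\cite{DHMZ12,ADHL13}, although those proofs use moves that a pessimistic player in a swap game cannot or will not make. Recursive edge replacement is standard in metric geometry~\cite{La02}, and our choice of $K$ and $h$ is the balance known from Behrend's construction~\cite{B46}.

\subsection{Organization}

Section~\ref{s:pre} defines the games. Section~\ref{s:lower} constructs equilibria with large diameter, and Section~\ref{s:upper} bounds the diameter from above. Section~\ref{s:poa} derives the PoA, and Section~\ref{s:conc} lists open problems.

\section{Preliminaries}\label{s:pre}

We use the model of \cite{YY19}. A network is a finite connected simple graph $G$ with $n$ vertices and $m$ edges. We write $d_G$, or $d$, for its distance, $B_\rho(u)$ for the set of vertices within distance $\rho$ of $u$, and $\ecc_G(u)=\max_y d_G(u,y)$. A \emph{geodesic} is a shortest path, and $P[x,y]$ is the part of a path $P$ between $x$ and $y$. Logarithms are to base two.

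The cost $c_u(G)$ of player $u$ is $\sum_y d_G(u,y)$ in the SUM-SG and $\ecc_G(u)$ in the MAX-SG. It is infinite in a disconnected graph. The \emph{view} of $u$ is the subgraph induced by $B_k(u)$. An \emph{edge swap} $(v,w)$ at $u$ replaces an edge $uv$ by $uw$, where $w\ne u$ is a non-neighbor of $u$ in its view.

Let $\mathcal G_u$ be the set of all finite connected simple graphs in which $u$ has the same view as in $G$. In particular, players do not know $n$ or $m$. The guaranteed gain of a swap is
\[
\Delta_u(v,w)=\inf_{H\in\mathcal G_u}\bigl(c_u(H)-c_u(H')\bigr),
\]
where $H'$ is $H$ after the swap. A \emph{pessimistic} player is unhappy if it has a swap with $\Delta_u(v,w)>0$. A \emph{weakly pessimistic} player is unhappy if it has one with $\Delta_u(v,w)\ge0$. This gives four games, denoted by SUM-P, SUM-W, MAX-P, and MAX-W. An \emph{equilibrium} is a network without unhappy players. With \emph{global information}, $\mathcal G_u$ is replaced by $\{G\}$ and $w$ may be any non-neighbor.

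The social cost is $SC(G)=\sum_u c_u(G)$. When equilibria with $n$ vertices and $m$ edges exist, $\PoA(n,m,k)$ is their largest social cost divided by the least social cost of any network with these parameters. Some such network contains a spanning star. Hence the optimum lies between $n(n-1)$ and $2n^2$ in the SUM-SG, and between $n$ and $2n$ in the MAX-SG. In particular, the PoA is at most the largest diameter of an equilibrium. Since trees are treated in \cite{YY19}, we assume $m\ge n$ and put
\[
r=m-n+1,\qquad \mu=\min\{n,r\}.
\]

\section{Equilibria with large diameter}\label{s:lower}

In this section, we construct graphs that are equilibria of all four games. We call a connected graph with at least one edge \emph{$k$-rigid} if, for every ordered pair $u,v$ of adjacent vertices and every vertex $w\ne v$, there is a vertex $x$ such that
\begin{equation}\label{e:rigid}
d(x,u)\ge k,\quad \text{every $x$--$u$ geodesic ends with $vu$},\quad d(x,w)>d(x,v).
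\end{equation}
We call $x$ a \emph{witness} for $(u,v,w)$.

\begin{lemma}\label{l:rigid}
Let $G^+$ be obtained by attaching any number of leaves to vertices of a $k$-rigid graph $G$. Then $G^+$ is an equilibrium of all four games.
\end{lemma}
\begin{proof}
We show that every swap $(v,w)$ at a player $u$ has $\Delta_u(v,w)<0$. If $v$ is an added leaf, the swap isolates it. So let $v\in V(G)$.

Let $u_0=u$ if $u\in V(G)$, and otherwise let $u_0$ be any neighbor of $v$ in $G$. Let $w_0=w$ if $w\in V(G)$, and otherwise let $w_0$ be the neighbor of $w$. Take a witness $x$ for $(u_0,v,w_0)$ in $G$, or for $(u_0,v,u_0)$ if $w_0=v$. In each case (\ref{e:rigid}) holds for $(u,v,w)$ in $G^+$.

After the swap, a path from $u$ to $x$ either begins with $uw$ and has length at least $1+d(w,x)>d(u,x)$, or is an old path avoiding $uv$. Thus the distance from $u$ to $x$ increases. Attach a long path to $x$. This does not change the view of $u$, because $d(u,x)\ge k$. If the path is long enough, the swap increases both costs of $u$ in the resulting graph.
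\end{proof}

\subsection{Scaffolds}

We first work with connected simple graphs whose edges $e$ have positive integer lengths $|e|$. Each edge is regarded as a segment, so distances are defined between all \emph{points} of the graph. The diameter still refers to vertices.

Let $M$ be such a graph, let $\tau$ be a coloring of its vertices with eight available colors, and let $T\ge1$. A \emph{probe} for a directed edge $(p,q)$ is a path $P=x\cdots pq$ such that
\begin{itemize}
\item $P$ is the unique geodesic from $x$ to $q$,
\item each of the colors $\tau(p)$ and $\tau(q)$ occurs exactly once on $P$, and
\item $d(x,p)\ge T$.
\end{itemize}
We call $x$ the \emph{source}. A probe for an undirected edge is a probe for either direction. We call $M$ a \emph{$T$-scaffold} if it has the following two properties.
\begin{description}
\item[(S1)] Every directed edge has a probe. In particular, $\tau$ is proper.
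\item[(S2)] For every edge $e$, every point $z\in e$, and every point $w$ of $M$, some probe for $e$ has a source $x$ with
\[
d(x,w)-d(x,z)\ge\min\{1/2,\,d(z,w)\}.
\]
\end{description}
We call the left-hand side the \emph{gap} of the probe.

\begin{lemma}\label{l:margin}
Let $N$ be obtained from $M$ by multiplying all lengths by $S$ and subdividing edges. Let $P$ be a probe with source $x$, regarded as a path of $N$, and let $y$ be a vertex of $N$ on $P$. Every $x$--$y$ path other than $P[x,y]$ has length at least $d_N(x,y)+S$.
\end{lemma}
\begin{proof}
If $y\in V(M)$, this follows from uniqueness and integrality. Otherwise $y$ lies inside an edge $ab$ of $M$, with $a$ before $b$ on $P$. Another path enters this edge at $a$ after a path different from $P[x,a]$, or at $b$ after a path different from $P[x,b]$. Apply the first case to that initial path.
\end{proof}

We use the following construction twice. Given graphs $N$ and $\Gamma$, a \emph{bundle} has vertex set $V(N)\times V(\Gamma)$ and two kinds of edges. For every $i\in V(\Gamma)$, the set $V(N)\times\{i\}$ carries a copy of $N$, called \emph{lane} $i$. In addition, over each vertex $y$ of $N$ we choose some edges $ij$ of $\Gamma$ and insert the \emph{rungs} $(y,i)(y,j)$. A walk in a bundle projects to a walk in $N$ and a walk in $\Gamma$. Its length is the length of the first projection plus the total length of its rungs.

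\subsection{Refinement of a scaffold}

The next lemma is the main step. It multiplies $T$ by $32K$, while the ratio of the total edge length to $T$ is controlled by bounds that grow only by a constant factor.

\begin{lemma}\label{l:refine}
There is an integer constant $C_0$ with the following property. Let $K\ge2$ be even, and let $M$ be a $T$-scaffold with edge lengths in $[K,B]$. Then there is a $32KT$-scaffold $M'$ with edge lengths in $[K,32B]$ such that
\[
|E(M')|\le C_0K|E(M)|,\qquad \diam(M')\ge32K\,\diam(M),
\]
and the maximum degree of $M'$ exceeds that of $M$ by at most six.
\end{lemma}
\begin{proof}
\textbf{The graph $\Gamma$.}
We introduce $120$ \emph{classes}: a class $[a]$ for each of the eight colors $a$, and a class $[a,b,\epsilon]$ for each ordered pair of distinct colors and each $\epsilon\in\{0,1\}$. We need a fixed graph $\Gamma$ of girth at least $20$, with a class on each edge and a \emph{shade} $\chi(i)\in\{1,2,3,4\}$ on each vertex. In each class, every vertex must have exactly three neighbors, one of each shade other than its own.

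Finite regular graphs of any given degree and arbitrarily large girth exist~\cite{ES63}. Passing to a bipartite double cover gives a $720$-regular bipartite graph $\Gamma_0$ of girth at least $20$. By K\"onig's theorem it splits into $720$ perfect matchings, which we index by a class and an unordered pair of distinct shades. Let $V(\Gamma)=V(\Gamma_0)\times\{1,2,3,4\}$, where the second coordinate is the shade. Join $(v,s)$ and $(v',s')$ by an edge of class $\sigma$ if $vv'$ is in the matching indexed by $(\sigma,\{s,s'\})$. The projection to $\Gamma_0$ is injective on each neighborhood, so $\Gamma$ has girth at least $20$.

\medskip\noindent\textbf{The construction.}
Put $R=8K$ and $S=32K$, and note that
\begin{equation}\label{e:const}
3(R+K)<4R=S.
\end{equation}
Let $N$ be obtained by multiplying the lengths of $M$ by $S$ and dividing each edge into $K$ equal parts. Its edge lengths are integers in $[S,32B]$. Let $M'$ be the bundle of $N$ and $\Gamma$ with the following rungs.
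\begin{itemize}
\item Over $p\in V(M)$, insert all edges of class $[\tau(p)]$, with length $R$.
\item For each directed edge $(p,q)$ of $M$, let $p=y_0,y_1,\dots,y_K=q$ be its vertices in $N$. Over $y_t$ with $0<t<K$, insert all edges of class $[\tau(p),\tau(q),t\bmod2]$, with length $R+K-t$.
\end{itemize}
The second rule applies to both directions. Relative to $(p,q)$, an inner vertex $y_t$ thus has \emph{forward} rungs of length $R+K-t$ and \emph{backward} rungs, of a different class, of length $R+t$. We also call the rungs over $y_0$ and $y_K$ forward. Give $(y_t,i)$ the color $(t\bmod2,\chi(i))$. This uses eight colors and is well defined because $K$ is even.

If $M'$ is disconnected, we keep one component, which is a union of entire lanes. The bounds on lengths, size, diameter, and degree are immediate. We write $d'$ for the distance in $M'$.

\medskip\noindent\textbf{Property (S1).}
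Let $P$ be a probe for $(p,q)$ with source $x$, and let $y_0,\dots,y_K$ be as above. The colors of $p$ and $q$ occur only once on $P$. Hence, among the vertices of $N$ on $P$, the class $[\tau(p)]$ occurs only over $y_0$, the class $[\tau(q)]$ occurs only over $y_K$, and the classes over $y_1,\dots,y_{K-1}$ occur nowhere else. We lift $P$ to a probe for each edge of $M'$ lying over $pq$.

\emph{A lane edge $(y_t,i)(y_{t+1},i)$.}
Choose any of the three forward rungs $ji$ over $y_t$. The lift follows $P$ in lane $j$ from $x$ to $y_t$, takes this rung, and then takes the given edge.

Consider any walk with the same ends and no greater length. By Lemma~\ref{l:margin} and (\ref{e:const}), and since edges of $N$ have length at least $S$, it projects to $P[x,y_{t+1}]$. Since $R+K<2R$, it has exactly one rung, namely $ji$. If $t=0$, this rung must be over $y_0$. Otherwise it is over an inner vertex $y_{t'}$ with $t'\le t+1$ and $t'\equiv t\pmod2$. Then $t'\le t$, and the length $R+K-t'$ forces $t'=t$. So the lift is the unique geodesic.

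\emph{A rung $(y_t,a)(y_t,b)$, in either direction.}
Suppose that it is directed from $a$ to $b$. Choose forward rungs $jj'$ and $j'a$ over $y_t$ so that $j,j',a,b$ have four different shades. The lift follows $P$ in lane $j$ to $y_t$ and then takes the rungs $jj'$, $j'a$, $ab$.

As before, a competing walk projects to $P[x,y_t]$. By (\ref{e:const}) it has at most three rungs. By the girth of $\Gamma$ these are $jj'$, $j'a$, $ab$, in this order. If $t\in\{0,K\}$, all three must be over $y_t$. Otherwise they are over $y_{t_1},y_{t_2},y_{t_3}$ with $0<t_1\le t_2\le t_3\le t$. Up to an additive constant, their total length is
\[
-t_1-t_2-t_3\quad\text{if $ab$ is forward},\qquad
-t_1+(t_3-t_2)\quad\text{if $ab$ is backward}.
\]
Both expressions have their unique minimum at $t_1=t_2=t_3=t$. Again the lift is the unique geodesic.

For both kinds of lifts, the shades and parities show that each of the last two colors occurs only once. The second last vertex has distance at least $ST$ from the source. Thus every lift is a probe, and (S1) holds.

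\medskip\noindent\textbf{Property (S2) for distant points.}
Let $z'$ be a point on an edge $e'$ of $M'$, and let $w'$ be any point. Let $z,w$ be their projections to $N$. Let $\zeta,\omega$ be their projections to $\Gamma$, where the edges of $\Gamma$ have unit length and rungs are mapped linearly.

Take an edge of $M$ containing the projection of $e'$. By (S2) for $M$, it has a probe with source $x$ such that
\[
d_N(x,w)\ge d_N(x,z)+\min\{S/2,d_N(z,w)\}.
\]
We can lift this probe to a probe for $e'$ whose source $(x,j)$ satisfies
\[
d_\Gamma(j,\omega)\ge d_\Gamma(j,\zeta)+\min\{1,d_\Gamma(\zeta,\omega)\}.
\]
Indeed, $d_\Gamma(j,\zeta)\le3$ for every lift, so any lift works if $d_\Gamma(\zeta,\omega)\ge7$. Otherwise choose the lift so that its path from $j$ to $\zeta$ in $\Gamma$, followed by the geodesic from $\zeta$ to $\omega$, does not turn back. For a lane edge this excludes at most one of the three choices of $j$. For a rung one of the two directions works. The concatenation has length less than $10$, so it is a geodesic.

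All rungs have length in $[R,R+K]$, and a lift has at most three of them. Therefore
\begin{align*}
d'((x,j),w')&\ge d_N(x,w)+R\,d_\Gamma(j,\omega),\\
d'((x,j),z')&\le d_N(x,z)+R\,d_\Gamma(j,\zeta)+3K.
\end{align*}
Call $z',w'$ \emph{distant} if $d_N(z,w)\ge S/2$ or $d_\Gamma(\zeta,\omega)\ge1/2$. For distant points we have found a probe with gap at least $R/2-3K=K$, as required. Note that two distinct vertices are always distant.

\medskip\noindent\textbf{Property (S2) for the remaining points.}
Suppose that $z',w'$ are not distant. If $w'\in e'$, a probe directed from $z'$ towards $w'$ has gap $d'(z',w')$. Assume $w'\notin e'$.

We claim that we can write $e'=p'q'$ so that $w'$ lies on another edge $f=q'r'$, at distance $\beta\le|f|/2$ from $q'$ along $f$. Suppose that $e'$ is in lane $i$. If $w'$ is on a lane edge, then $\omega=i$. Since edges of $N$ have length at least $S$, the point $w'$ is in the near half of an adjacent edge of that lane. If $w'$ is inside a rung, then $w$ is a vertex of $N$, and so it is an endpoint of the projection of $e'$. Moreover $\omega$ is within $1/2$ of $i$, which gives the claim. If $e'$ is a rung, the same argument applies with $N$ and $\Gamma$ exchanged.

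Let $\alpha$ be the distance from $z'$ to $q'$ along $e'$. We compare two probes. Let $x_1$ be the source of a probe for $(p',q')$. Uniqueness and integrality give $d'(x_1,r')+|f|\ge d'(x_1,q')+1$. A path to $w'$ enters $f$ at $q'$ or $r'$, so this probe has gap at least
\[
\min\{\alpha+\beta,\ 1+\alpha-\beta\}.
\]
This suffices if $\beta-\alpha\le1/2$, because $d'(z',w')\le\alpha+\beta$.

Next, apply the distant case to $q'\in e'$ and $r'$. It gives a probe for $e'$ with a source $x_2$ such that $d'(x_2,r')\ge d'(x_2,q')$. Since $\beta\le|f|/2$, we have $d'(x_2,w')=d'(x_2,q')+\beta$. This probe has gap at least $\beta-\alpha$, which suffices if $\beta-\alpha>1/2$.
\end{proof}

For the rest of this section, fix $k\ge4$ and put
\[
h=\lceil\sqrt{\log k}\,\rceil,\qquad K=2^h,\qquad T=K(32K)^h=2^{h^2+6h}.
\]
Then $k\le T\le k2^{8h}$.

\begin{lemma}\label{l:scaffold}
For every integer $b\ge3$ there is a $T$-scaffold with diameter at least $bT$, total edge length at most $3C_0^h\,bT$, edge lengths at most $2^{6h}$, and maximum degree at most $6h+2$.
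\end{lemma}
\begin{proof}
Take a cycle with $3b$ edges of length $K$, colored periodically with three colors. It is a $K$-scaffold. Every path of two edges is a probe, which gives (S1).

For (S2), let $xpqy$ be an arc of three edges and let $z\in pq$. If $w$ is on this arc, one of the sources $x,y$ has gap $d(z,w)$. Otherwise $w$ is on the complementary arc, which has length at least $6K$. Then one of $x,y$ is at distance at least $3K$ from $w$, and at most $2K$ from $z$.

Now apply Lemma~\ref{l:refine} $h$ times. The result has at most $3b(C_0K)^h$ edges, each of length at most $32^hK=2^{6h}$, and the other bounds follow.
\end{proof}

\subsection{From a scaffold to an equilibrium}

Let $M$ be the scaffold of Lemma~\ref{l:scaffold}. Triple its lengths and subdivide it into unit edges. Call this unweighted graph $N$. With $U=10C_0^h$,
\begin{equation}\label{e:sizeN}
bT\le\diam(N)\le|V(N)|\le|E(N)|+1\le bTU.
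\end{equation}

We first label the vertices of $N$. Refine $\tau$ to a coloring $\tau^*$ in which distinct neighbors of any vertex of $M$ have distinct colors. By greedy coloring, $O(h^2)$ colors suffice. The label of $p\in V(M)$ is $\tau^*(p)$. The label of a vertex inside an edge $pq$, at distances $s$ and $s'$ from $p$ and $q$ along the edge, is the set $\{(\tau^*(p),s),(\tau^*(q),s')\}$. There are at most $\Lambda=2^{O(h)}$ labels, where $\Lambda$ does not depend on $b$. They have the following property.
\begin{description}
\item[(L)] If $P$ is a probe for an edge $e=pq$ and $z$ is a vertex of $N$ on $e$, then no other vertex of $N$ within distance one of $P$ has the label of $z$.
\end{description}
To see this, let $y$ be within distance one of $P$ and have the label of $z$. If $z\in V(M)$, then $y\in V(M)$, so $y$ is on $P$ and $y=z$. Otherwise $y$ is inside an edge $f$ with end colors $\tau^*(p),\tau^*(q)$, and $f$ has an endpoint on $P$. This endpoint is $p$ or $q$. The choice of $\tau^*$ gives $f=e$, and then $y=z$.

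Put $g=2^{h+3}U$, and choose a prime $\ell$ between $(g+2)\Lambda$ and $2(g+2)\Lambda$. We use the classical Sidon property of the parabola (cf.~\cite{ET41}). Let $\Gamma^*$ be the bipartite graph on $\mathbb F_\ell^2\times\{0,1\}$ formed by the $\ell$ perfect matchings
\[
\bigl\{\,(a,0)\,(a+(s,s^2),1)\ :\ a\in\mathbb F_\ell^2\,\bigr\},\qquad s\in\mathbb F_\ell.
\]
Two elements of $\mathbb F_\ell$ are determined, up to order, by their sum and the sum of their squares. Hence $\Gamma^*$ has no four-cycle, and its girth is at least six. No three points of the parabola are collinear, so any three of the matchings form a connected graph.

Assign to each label two \emph{mandatory} and $g$ \emph{optional} matchings, using each matching at most once. Let $G$ be an unweighted bundle of $N$ and $\Gamma^*$ with the following rungs over each vertex $z$: all edges of the mandatory matchings of its label, and an arbitrary subset of the edges of its optional matchings. At least two labels occur, so $G$ is connected.

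\begin{lemma}\label{l:final}
For every choice of optional rungs, $G$ is $k$-rigid.
\end{lemma}
\begin{proof}
Let $u$ be adjacent to $v=(z,i)$, and let $w=(z_w,i_w)\ne v$. Let $e$ be an edge of $M$ containing the projections of $u$ and $v$. We choose a probe $P$ for $e$, with source $x$, as follows. If $z_w\ne z$, we use (S2) and integrality to ensure
\begin{equation}\label{e:away}
d_N(x,z_w)\ge d_N(x,z)+1.
\end{equation}
If $z_w=z$, we use (S1) to ensure that the projection of $u$ does not precede $z$ on $P$.

Put $D=d_N(x,z)$. The witness will lie over $x$, so its distance from $u$ is at least $3T\ge k$.

\emph{Case 1: the projection of $u$ is $z$ or follows $z$ on $P$.}
Take $(x,i)$, whose distance from $v$ is $D$. Its distance from $w$ is at least $d_N(x,z_w)+d_{\Gamma^*}(i,i_w)\ge D+1$.

Consider a path from $(x,i)$ to $u$ of length at most $D+1$. If $uv$ is a lane edge, the path has no rung and follows $P$, so it ends with $vu$. If $uv$ is a rung, the path projects to $P[x,z]$ and has exactly one rung, joining the lanes of $v$ and $u$. By (L) this rung is over $z$, so again the path ends with $vu$.

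\emph{Case 2: $u=(z^-,i)$, where $z^-$ precedes $z$ on $P$.}
Then $z_w\ne z$. Of the two mandatory rungs at $v$, choose one that leads to a lane $j\ne i_w$, and take $(x,j)$. Its distance from $v$ is $D+1$. By (\ref{e:away}), its distance from $w$ is at least $D+2$.

Consider a path from $(x,j)$ to $u$ of length at most $D+2=d_N(x,z^-)+3$. It has between one and three rungs. By the girth of $\Gamma^*$ one of them is $ji$, and this rung lies over a vertex with the label of $z$. The projection to $N$ has length at most $d_N(x,z^-)+2$. By Lemma~\ref{l:margin} with $S=3$, it is $P[x,z^-]$ with at most one detour along an edge and back. By (L), the rung $ji$ is over $z$. Hence the detour is $z^-zz^-$, there is no other rung, and the path ends with $vu$.
\end{proof}

\begin{theorem}\label{t:lower}
There is a constant $C$ such that the following holds. If $k\ge4$, $n\le m\le n2^{\sqrt{\log k}}$, and $\mu\ge k2^{C\sqrt{\log k}}$, then each of the four games has an equilibrium with $n$ vertices and $m$ edges, and
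\[
\PoA(n,m,k)\ge\mu/2^{C\sqrt{\log k}}.
\]
\end{theorem}
\begin{proof}
Put $J=2\ell^2TU=k2^{O(h)}$ and $b=\lfloor\mu/(2J)\rfloor$. For large $C$ we have $b\ge3$, and so $\mu/4\le bJ\le\mu/2$.

By (\ref{e:sizeN}), the number $n_0=2\ell^2|V(N)|$ of vertices of $G$ satisfies $bJ/U\le n_0\le bJ\le n/2$. Without optional rungs,
\[
|E(G)|-n_0+1=2\ell^2|E(N)|+1\le bJ\le r.
\]
The number of available optional rungs is $gn_0/2\ge2^{h+2}bJ\ge2^h\mu\ge r$. We can therefore choose them so that $|E(G)|-n_0+1=r$.

Take two vertices of $G$ at distance at least $bT$, and attach $n-n_0$ leaves to them as evenly as possible. The resulting graph has $n$ vertices and $m$ edges. It is an equilibrium by Lemmas~\ref{l:rigid} and~\ref{l:final}. It contains two sets of at least $\lfloor n/4\rfloor$ vertices at distance at least $bT$. For either cost function, its social cost is thus $\Omega(bT)$ times the optimum. Finally, $bT\ge\mu/(8\ell^2U)=\mu/2^{O(h)}$.
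\end{proof}

\section{Upper bound on the diameter}\label{s:upper}

In this section, we show that a loss of $2^{\Omega(\sqrt{\log k})}$ is unavoidable. In Lemmas~\ref{l:short} to~\ref{l:growth}, we assume that $k\ge4$ and that $G$ is an equilibrium of SUM-P, SUM-W, or MAX-W with $m\ge n$ and diameter at least seven. Thus every vertex has eccentricity at least four.

\subsection{Swaps to distance two}

For a geodesic $uvw$, define
\begin{align*}
A(u,v,w)&=\{y: d(u,y)=d(w,y)=d(v,y)+1\},\\
F(u,w)&=\{y: d(u,y)=d(w,y)+2\}.
\end{align*}
The set $A(u,v,w)$ contains $v$. By the triangle inequality, if it contains $y$, then it contains every geodesic from $v$ to $y$. Let $\dep(u,v,w)$ be the largest distance from $v$ to a vertex of this set.

\begin{lemma}\label{l:short}
Let $uvw$ be a geodesic with $\dep(u,v,w)\le k-2$. In SUM-P and SUM-W,
\[
|A(u,v,w)|\ge|F(u,w)\cap B_k(u)|.
\]
In MAX-W, $\dep(u,v,w)+2>\ecc_G(u)$.
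\end{lemma}
\begin{proof}
We first show that $A=A(u,v,w)$ is the same set in every $H\in\mathcal G_u$. The view determines which vertices $y$ have $d(v,y)=j$ for each $j\le k-1$, and it determines $d(u,y)$ for them. It also determines whether $d(w,y)\le j$. Indeed, on a $w$--$y$ path of length at most $j$, all vertices before $y$ are within $k-2$ of $w$, so the path lies in the view. Hence the part of $A$ within distance $k-1$ of $v$ does not depend on $H$. It has no vertex at distance exactly $k-1$, so there is none farther away in any $H$.

Now perform the swap $(v,w)$ at $u$ in $H$. The distance to $y$ can increase only if $d(u,y)=d(v,y)+1$. In that case the route through $w$ and $v$ has length $d(v,y)+2$. If also $d(w,y)\le d(v,y)$, the route through $w$ shows that there is no increase. Thus only distances to vertices of $A$ increase, and each by at most one.

For $y\in F(u,w)\cap B_k(u)$, the view contains a geodesic from $u$ to $y$ through $w$. So the distance to $y$ decreases in every $H$. In the SUM-SG this gives $\Delta_u(v,w)\ge|F(u,w)\cap B_k(u)|-|A|$, which proves the first statement.

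If $\dep(u,v,w)+2\le\ecc_G(u)$, then every increased distance is at most
\[
\dep(u,v,w)+2\le\min\{k,\ecc_G(u)\}\le\ecc_H(u).
\]
Then $\Delta_u(v,w)\ge0$ in the MAX-SG, which proves the second statement.
\end{proof}

Let $X$ be the \emph{core} of $G$, obtained by repeatedly deleting leaves. The rest of $G$ consists of trees rooted at vertices of $X$. Distances in $X$ agree with distances in $G$.

\begin{lemma}\label{l:core}
The trees attached to $X$ have depth at most two, and $|V(X)|\le14\mu$.
\end{lemma}
\begin{proof}
Call a geodesic $q_0q_1q_2q_3$ \emph{bare} if the following holds for $i=1,2$. After deleting its three edges, the component $T_i$ of $q_i$ contains no other $q_j$, and all its vertices are within distance two of $q_i$.

There is no bare geodesic. We would have $A(q_0,q_1,q_2)\subseteq V(T_1)$, so $\dep(q_0,q_1,q_2)\le2\le k-2$. In MAX-W this contradicts Lemma~\ref{l:short}. In the SUM-SG, we have $V(T_2)\cup\{q_3\}\subseteq F(q_0,q_2)\cap B_4(q_0)$, and so $|V(T_1)|>|V(T_2)|$. The reversed path gives the opposite inequality.

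If an attached tree had depth at least three, a deepest leaf and its three nearest ancestors would form a bare geodesic. This proves the first statement. It also follows that no geodesic of three edges in $X$ has both inner vertices of degree two in $X$.

If $X$ is a cycle, it therefore has at most five vertices. Otherwise $X$ is a subdivision of a multigraph of minimum degree at least three, which has at most $2(r-1)$ vertices and $3(r-1)$ edges. Each of these edges has at most four subdivision vertices, since the first four of five would form a geodesic. Hence $|V(X)|\le14r$, and trivially $|V(X)|\le n$.
\end{proof}

Let $Q=q_0q_1\cdots q_L$ be a geodesic, and write $A_t=A(q_{t-1},q_t,q_{t+1})$ for $0<t<L$. Every vertex $y$ satisfies
\begin{equation}\label{e:slope}
\bigl|\{t: |d(y,q_{t+1})-d(y,q_{t-1})|\ne2\}\bigr|\le8\,d(y,Q)+1.
\end{equation}
Indeed, let $q_s$ be a vertex of $Q$ nearest to $y$, at distance $b$. Then $d(y,q_L)-d(y,q_s)\ge L-s-2b$. So all but at most $2b$ steps from $q_s$ to $q_L$ increase the distance from $y$. The same holds from $q_s$ to $q_0$. Every index counted in (\ref{e:slope}) is $s$ or an endpoint of one of these at most $4b$ exceptional steps.

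In particular, $y$ belongs to at most $8\,d(y,Q)+1$ of the sets $A_t$.

\begin{lemma}\label{l:deep}
Let $\rho\ge1$ be an integer with $L+\rho\le k$. At most $24\rho$ indices $t$ satisfy $\dep(q_{t-1},q_t,q_{t+1})<\rho$.
\end{lemma}
\begin{proof}
Let $I$ be the set of these indices. We may assume that $L>24\rho$ and $I\ne\emptyset$. Lemma~\ref{l:short} applies to each $t\in I$. In MAX-W it gives a contradiction, because $\ecc_G(q_{t-1})\ge L/2\ge\rho+1$.

In the SUM-SG, let $Y=\bigcup_{t\in I}A_t$, which is nonempty. Each $y\in Y$ is within $\rho-1$ of $Q$, and hence in the view of every vertex of $Q$. Apply Lemma~\ref{l:short} in both directions to get
\[
2|A_t|\ge|F(q_{t-1},q_{t+1})\cap Y|+|F(q_{t+1},q_{t-1})\cap Y|\qquad(t\in I).
\]
Sum over $I$. By (\ref{e:slope}), each $y\in Y$ contributes at most $16\rho$ to the left side and at least $|I|-8\rho$ to the right side. Hence $|I|\le24\rho$.
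\end{proof}

\subsection{Growth of balls}

In this subsection, balls and spheres are taken in $X$. For a positive integer $s$, let
\[
\varphi(s)=\min_{x\in V(X)}|B_{3s}(x)|/s.
\]
We have not tried to optimize the constants below.

\begin{lemma}\label{l:growth}
Let $W\ge2^{13}$ and $s\ge1$ be integers, and put $\lambda=W^{1458}$ and $L=\lambda s$. If $2L\le\min\{k,\diam(X)\}$, then $\varphi(L)\ge\min\{W,2\varphi(s)\}$.
\end{lemma}
\begin{proof}
Let $x\in V(X)$ satisfy $|B_{3L}(x)|<WL$. Let $Z$ be a maximal subset of $B_{2L}(x)$ with pairwise distances greater than $6s$. The balls $B_{3s}(z)$ for $z\in Z$ are disjoint and lie in $B_{3L}(x)$. It suffices to prove $|Z|\ge2\lambda$, since then $|B_{3L}(x)|\ge2L\varphi(s)$.

As $\diam(X)\ge2L$, there is a geodesic $Q=q_0\cdots q_L$ in $X$ with $q_0=x$. Fix $\delta=sW^{2i}$ with $1\le i\le728$, so that $sW^2\le\delta\le L/W^2$. We show that at least $\lambda/364$ vertices $z\in Z$ satisfy
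\begin{equation}\label{e:annulus}
3\delta/W^2<d(z,Q)\le3\delta.
\end{equation}
These $728$ ranges are disjoint, so this will complete the proof.

Call $q_t$ \emph{deep} if $\dep(q_{t-1},q_t,q_{t+1})\ge3\delta+2$. By Lemma~\ref{l:deep}, all but at most $120\delta$ inner vertices of $Q$ are deep. If $q_t$ is deep, Lemma~\ref{l:core} shows that $A_t\cap V(X)$ contains a geodesic of length $3\delta$ starting at $q_t$.

Divide the inner vertices of $Q$ into blocks of $\delta$ consecutive vertices, discarding fewer than $\delta$. A block is \emph{good} if at least half of its vertices are deep. At most $240$ blocks are not good, so the good blocks contain at least $L-241\delta\ge L/2$ vertices.

Consider the pairs $(q,h)$, where $q$ is in a good block and $h$ is an integer with $\delta\le h<2\delta$. There are at least $L\delta/2$ pairs. Let $\Sigma(q,h)$ be the set of vertices at distance exactly $h$ from $q$. For each deep $q_t$ in the block of $q$, the geodesic in $A_t$ starts at distance less than $\delta$ from $q$ and ends at distance more than $2\delta$. So it meets $\Sigma(q,h)$. By (\ref{e:slope}),
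\begin{equation}\label{e:sphere}
\sum_{y\in\Sigma(q,h)}\bigl(8\,d(y,Q)+1\bigr)\ge\delta/2.
\end{equation}

All these spheres lie in $B_{2L}(x)$. Since $Q$ is a geodesic, a fixed vertex belongs to $\Sigma(q,h)$ for at most $4\delta$ pairs. Their sizes therefore sum to at most $4\delta WL$. Hence at least $L\delta/4$ pairs have $|\Sigma(q,h)|\le16W$.

For each such pair, (\ref{e:sphere}) gives $y\in\Sigma(q,h)$ with $8\,d(y,Q)+1\ge\delta/(32W)$. Thus
\[
d(y,Q)\ge\delta/(512W)\ge16\delta/W^2.
\]
Assign to the pair a vertex $z\in Z$ with $d(y,z)\le6s\le6\delta/W^2$. Then $d(z,q)\le3\delta$, and $z$ satisfies (\ref{e:annulus}).

A fixed $z$ is assigned to at most $(6\delta+1)(12s+1)\le91\delta s$ pairs, because $q$ is within $3\delta$ of $z$ and $h$ is within $6s$ of $d(z,q)$. The number of assigned vertices is therefore at least $(L\delta/4)/(91\delta s)=\lambda/364$.
\end{proof}

\begin{theorem}\label{t:upper}
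There are constants $c,C>0$ such that, for $k\ge4$ and $m\ge n$, the diameter $D$ of every equilibrium of SUM-P, SUM-W, or MAX-W satisfies
\[
D\cdot2^{c\sqrt{\log\min\{k,D\}}}\le C\mu.
\]
\end{theorem}
\begin{proof}
We may assume $D\ge7$. By Lemma~\ref{l:core}, $D_X=\diam(X)\ge D-4\ge3D/7$. Put
\[
\kappa=\min\{k,D_X\},\qquad j=\Bigl\lfloor\sqrt{\log(\kappa/2)/1458}\Bigr\rfloor.
\]
We claim that $|V(X)|\ge2^{j-13}D_X$. This is trivial if $j<13$.

Otherwise take $W=2^j$, $\lambda=W^{1458}$, and $L=\lambda^j\le\kappa/2$. Starting from $\varphi(1)\ge1$, apply Lemma~\ref{l:growth} $j$ times to obtain $\varphi(L)\ge2^j$. On a geodesic of length $D_X$, choose vertices at intervals of $6L+1$. There are at least $D_X/(7L)$ of them. Their balls of radius $3L$ are disjoint, and each has at least $2^jL$ vertices. This proves the claim.

The theorem now follows from $|V(X)|\le14\mu$.
\end{proof}

\section{PoA for general graphs}\label{s:poa}

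We now combine the two preceding sections.

\begin{theorem}\label{t:main}
There are constants $C>c>0$ such that the following holds in each of SUM-P, SUM-W, and MAX-W. Let $k\ge4$, $m\ge n$, and $\mu=\min\{n,m-n+1\}$.
\begin{enumerate}
\item[(i)] If $\mu\ge k2^{C\sqrt{\log k}}$ and $m\le n2^{\sqrt{\log k}}$, then
\[
\frac{\mu}{2^{C\sqrt{\log k}}}\le\PoA(n,m,k)\le\frac{C\mu}{2^{c\sqrt{\log k}}}.
\]
\item[(ii)] If $\mu<k2^{c\sqrt{\log k}}/C$, then a network with $n$ vertices and $m$ edges is an equilibrium with $k$-local information if and only if it is an equilibrium with global information.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $C$ large enough for both Theorem~\ref{t:lower} and Theorem~\ref{t:upper}. By the latter, the diameter $D$ of every equilibrium satisfies
\begin{equation}\label{e:alt}
D<k\qquad\text{or}\qquad k\le D\le C\mu/2^{c\sqrt{\log k}}.
\end{equation}
In (i), we have $k\le\mu/2^{c\sqrt{\log k}}$, so both alternatives give the upper bound. The lower bound is Theorem~\ref{t:lower}.

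In (ii), the second alternative is impossible. When $D<k$, every player $u$ sees all of $G$ and sees no vertex at distance $k$. Hence $\mathcal G_u=\{G\}$, and $G$ is an equilibrium with global information. The converse always holds, because $\Delta_u(v,w)$ is at most the gain in $G$ itself.
\end{proof}

For example, for each fixed $k\ge4$, the PoA of SUM-P is $\Theta(m-n+1)$ throughout $n\le m\le2n$. For growing $k$ we obtain the following phase transition.

\begin{corollary}\label{c:threshold}
In SUM-P, let $\PoA(n,k)=\max_{m\ge n-1}\PoA(n,m,k)$, and let $c,C$ be as in Theorem~\ref{t:main}. For all sufficiently large $n$:
\begin{enumerate}
\item[(i)] if $4\le k\le n/2^{C\sqrt{\log n}}$, then
$n/2^{C\sqrt{\log k}}\le\PoA(n,k)\le Cn/2^{c\sqrt{\log k}}$;
\item[(ii)] if $k\ge n/2^{(c/2)\sqrt{\log n}}$, then $\PoA(n,k)\le2^{O(\sqrt{\log n})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $k\ge4$, every tree equilibrium is a star~\cite{YY19}, so we may assume $m\ge n$. The lower bound in (i) is Theorem~\ref{t:main}(i) with $m=2n$. The upper bound follows from (\ref{e:alt}), which holds for every $m\ge n$.

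In (ii), we have $k2^{c\sqrt{\log k}}/C>n\ge\mu$ for large $n$. By Theorem~\ref{t:main}(ii), every equilibrium is a sum-swap equilibrium with global information. Every such graph on $n$ vertices has diameter $2^{O(\sqrt{\log n})}$~\cite{ADHL13}.
\end{proof}

Finally, we consider MAX-P. Here one cycle is enough to destroy the constant PoA of trees. The example adapts the cycle used for the NCG in \cite{BGLP16}.

\begin{theorem}\label{t:maxp}
In MAX-P, $\PoA(n,m,k)=\Theta(n)$ whenever $n\le m\le n^2/10$ and $4\le k\le n/5$.
\end{theorem}
\begin{proof}
The upper bound is trivial, and we may assume that $n$ is large. Take a cycle on $\lfloor n/2\rfloor\ge2k+2$ vertices. Join all remaining vertices to one cycle vertex, and put $m-n$ further edges among them. Every vertex has eccentricity $\Omega(n)$.

Each player $u$ sees two cycle vertices at distance exactly $k$ whose distance inside the view is at least $2k-2$. For any swap $(v,w)$, one of them, say $x$, has distance at least $k-1$ from $w$ inside the view. Let $H$ be the view with a long path attached to $x$. The swap does not decrease the distance from $u$ to $x$ in $H$, and hence does not decrease $\ecc_H(u)$. So the graph is an equilibrium.
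\end{proof}

\section{Conclusion}\label{s:conc}

We have determined how the PoA of swap games on sparse graphs depends on the radius $k\ge4$ and the number of cycles, up to constants in the exponent. For pessimistic players minimizing the sum of distances, radius four is as good as global information on trees, whereas general graphs need radius $n/2^{\Theta(\sqrt{\log n})}$. Accepting ties does not remove the inefficient equilibria, because every swap in our construction has a strictly negative guaranteed gain.

Several questions remain. Our constants $c$ and $C$ are far apart, and Theorem~\ref{t:main} does not locate the transition between its two ranges more precisely. Our lower bound is proved for $m\le n2^{\sqrt{\log k}}$, and much denser graphs may behave differently. Our results concern the worst equilibrium and do not say which equilibria are reached from typical initial graphs. It would also be interesting to find the corresponding trade-off in the sum version of the NCG, where a player may change several edges at once.

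\end{document}
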